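\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Err}{\mathfrak{D}}
\newcommand{\st}{\sigma_{true}}

\begin{document}

\title[Instance-Optimal Rates for Ordering]{Instance-Optimal Convergence Rates for Ordering Robinson Graphons, With Applications to Estimation and Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a one-dimensional latent-position random graph, each vertex has a hidden position in $[0,1]$, and nearby vertices are more likely to be adjacent. For a few families of graphons, the order of the vertices is known to be recoverable much faster than the usual rate $n^{-1/2}$. Janssen and Smith asked when this happens, and whether one algorithm can handle nearly all such cases. We answer both questions for Robinson graphons with bi-Lipschitz level curves, under two non-degeneracy conditions and with no smoothness assumption. Let $\delta_n(w)$ be the largest distance between two positions whose rows in the graphon $w$ are within Hellinger distance $\sqrt{\log(n)/n}$. We give one polynomial-time algorithm, with no tuning parameters, whose maximum rank error is $O(n\delta_n(w))$ for every such $w$. Whenever this bound is at least a fixed power of $n$, no estimator beats it by more than a constant factor, even if $w$ is known. The same algorithm leads to a graphon estimator with mean squared error $O(\log(n)^2/n)$, which is optimal up to the logarithm, and to a test of the Robinson property with a power guarantee.
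\end{abstract}

\maketitle

\section{Introduction}

This paper determines how accurately the vertices of a latent-position random graph can be put in order. The task is called \emph{seriation}. It goes back to Petrie's dating of Egyptian graves \cite{Pet}, and it rests on one modelling idea: objects that are close in the hidden order are more likely to be linked.

A \emph{graphon} is a symmetric Borel function $w:[0,1]^2\to[0,1]$. We write $G\sim w$ for the graph on $[n]$ whose adjacency matrix $A$ is generated as follows.
\begin{enumerate}
\item Draw independent uniform positions $U_1,\dots,U_n\in[0,1]$.
\item Given the positions, draw $A_{ij}=A_{ji}\sim\mathrm{Bernoulli}(w(U_i,U_j))$ independently for $i<j$, and set $A_{ii}=0$.
\end{enumerate}
The graphon is \emph{Robinson} \cite{CGH} if $w(x',z')\ge w(x,z)$ whenever $x\le x'\le z'\le z$. The goal is to estimate, from $G$ alone, the rank $\st(i)$ of each position $U_i$.

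The known rates depend heavily on the graphon. For bi-Lipschitz graphons, the optimal rank error is of order $\sqrt{n\log n}$ \cite{GIV,IGV}. If $w$ jumps to zero at the edge of its support, error $n^{\epsilon}$ is achievable \cite{JS}. If it vanishes there like the $\alpha$-th power of the distance, with $0<\alpha<1$, error $n^{\alpha/(1+\alpha)+\epsilon}$ is achievable \cite{JLS}. Each result has its own algorithm. In \cite[Remark 1.11]{JS}, Janssen and Smith asked when an error far below $\sqrt n$ is possible, and whether a single algorithm could come close to covering all such situations. They also conjectured that the error is polylogarithmic in the case of a jump.

\subsection{Main Contributions}

We show that one quantity governs all of these rates, and that one algorithm attains it. We use the error measure of \cite{JLS}, which allows for the fact that an order cannot be told from its reverse.

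\begin{defn}[Ordering Error]
The \emph{error} of a permutation $\sigma$ of $[n]$ is
\[
\Err(\sigma)=\min\Big\{\max_i|\sigma(i)-\st(i)|,\ \max_i|n+1-\sigma(i)-\st(i)|\Big\}.
\]
\end{defn}

\begin{defn}[Hellinger Radius]
Put $g=\arcsin\sqrt w$, and define
\[
H(x,y)^2=\int_0^1\big(g(x,z)-g(y,z)\big)^2dz,\qquad
\delta_n=\delta_n(w)=\sup\{|x-y|: nH(x,y)^2\le\log n\}.
\]
\end{defn}

Up to absolute constants, $H(x,y)^2$ is the average over $z$ of the squared Hellinger distance between the Bernoulli laws with parameters $w(x,z)$ and $w(y,z)$.

Our results hold for the graphons that we call \emph{regular}, namely those satisfying Assumptions \ref{A1}--\ref{A3}. Informally, their level curves are bi-Lipschitz, no row is flat, and the variation of a row is not concentrated at the diagonal. The class contains the bi-Lipschitz Robinson graphons. It also contains
\begin{equation}\label{eq:family}
w(x,y)=f(|\varphi(x)-\varphi(y)|)
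\end{equation}
for every bi-Lipschitz bijection $\varphi$ of $[0,1]$ and \emph{every} non-increasing $f$ with $f(0)>f(1/2)$ and $f(0)-f(u)=O(u)$. Away from the origin, $f$ may have any collection of jumps, cusps and singular parts.

\subsection*{Seriation}
The main result combines Theorems \ref{thm:upper} and \ref{thm:lower}.

\begin{theorem}\label{thm:intro}
There is a polynomial-time algorithm, whose only input is $G$, such that for every regular graphon $w$ its output has error $O(n\delta_n(w))$ with high probability. Conversely, suppose that $w$ is regular and $n\delta_n(w)\ge n^{\gamma}$ for some fixed $\gamma>0$. Then every estimator, including those that depend on $w$, has error $\Omega(n\delta_n(w))$ with high probability.
\end{theorem}

The two bounds match for each individual graphon, with no logarithmic gap. The extra condition in the lower bound holds whenever $w$ is H\"older continuous with some positive exponent. For every regular graphon, error $o(\sqrt n)$ is possible exactly when $\delta_n=o(n^{-1/2})$.

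To illustrate, take \eqref{eq:family} with $f$ constant on $[1/2,1]$. Let $\nu$ be the Stieltjes measure of $-\arcsin\sqrt f$, and let $q(t)$ be the $\nu\otimes\nu$-measure of $\{(u,u'):|u-u'|\le t\}$. By \eqref{eq:Qmeasure} and Lemma \ref{lem:HQ} below, $H(x,x+t)^2\asymp tq(t)$. So if $q(t)\asymp t^d$, which makes $d$ the correlation dimension of $\nu$, then $\delta_n\asymp(\log(n)/n)^{1/(1+d)}$. In the following table, $0<r\le1/2$ and $0<p_0<p<1$, and $\mathfrak c$ is the Cantor function.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
link function $f(u)$ & order of $q(t)$ & order of $\delta_n$\\
\hline
has a jump at $r$ & $1$ & $\log(n)/n$\\
$p(1-u/r)_+^\alpha$, \ $0<\alpha<1$ & $t^\alpha$ & $(\log(n)/n)^{1/(1+\alpha)}$\\
$p(1-u/r)_+$ & $t\log(1/t)$ & $n^{-1/2}$\\
$p(1-u/r)_+^\alpha$, \ $\alpha>1$ & $t$ & $(\log(n)/n)^{1/2}$\\
$p_0+(p-p_0)(1-u/r)_+^\alpha$, \ $0<\alpha<\frac12$ & $t^{2\alpha}$ & $(\log(n)/n)^{1/(1+2\alpha)}$\\
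$1-\min(u,r)^\beta$, \ $0<\beta<1$ & $t^\beta$ & $(\log(n)/n)^{1/(1+\beta)}$\\
$\frac34-\frac12\mathfrak c(\min(2u,1))$ & $t^{\log2/\log3}$ & $(\log(n)/n)^{\log3/\log6}$\\
\hline
\end{tabular}
\end{center}

The first row gives error $O(\log n)$, as conjectured in \cite{JS}. In all other rows the lower bound applies, so the rate is exact. The second row is the model family of \cite{JLS}. The last three rows show that fast ordering does not require $w$ to vanish anywhere.

\subsection*{Graphon Estimation}
The algorithm keeps refining the order wherever the graph is more informative than at its worst location. This yields the following result, stated precisely as Theorem \ref{thm:est}.

\begin{theorem}
There is a polynomial-time estimator $\hat\theta$ such that, for every regular graphon,
\[
\E\,\frac1{n^2}\sum_{i,j}\big(\hat\theta_{ij}-w(U_i,U_j)\big)^2=O\Big(\frac{\log(n)^2}{n}\Big).
\]
\end{theorem}

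For the second row of the table, \cite{JLS} obtains the rate $n^{-2\alpha/(1+\alpha)+\epsilon}$, which is essentially minimax over all $\alpha$-H\"older graphons \cite{GLZ}. Regular graphons turn out to be much easier: their rate does not depend on smoothness at all.

\subsection*{Test Statistic}
The residual of this estimator gives a test; see Theorem \ref{thm:test}.

\begin{theorem}
There is a polynomial-time test that, with high probability, accepts samples from any regular graphon, and rejects whenever the matrix of edge probabilities is at cut distance at least $2\log(n)^2/\sqrt n$ from every permuted Robinson matrix.
\end{theorem}

\subsection{Related Work}

The closest papers are \cite{JS} and \cite{JLS}. We take from them the idea of refining an order on a growing sequence of subsamples, and we take the three-way split of the vertices from \cite{JLS}. Their algorithms look for signal at the edge of the support of a row. The algorithm of \cite{JLS} is also given the exponent $\alpha$ and a coarse ordering procedure, and no lower bound for ordering is proved there. The hypotheses of \cite{JLS} leave $w$ partly unconstrained in two corners of the unit square, so they are not formally a special case of ours, although the model family of that paper is. The minimax results of \cite{GIV,IGV} concern the regime where the rate is $\sqrt{\log(n)/n}$. Our coarse first round combines the local bisection idea of \cite{IGV} with the vertex distance of \cite{ZLZ}.

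The quantity $\delta_n$ is a Hellinger modulus of continuity in the sense of Donoho and Liu \cite{DL}. It is classical that singularities of a \emph{known} density speed up the estimation of a location parameter \cite{IH}. When the density is unknown, Compton and Valiant \cite{CV} showed that the Hellinger rate cannot be approached uniformly, even over symmetric unimodal densities. A graph allows more, because the shape of a row can be learned from the rows near it. Locating informative columns by averaging similar rows is an idea from the ranking literature \cite{LM,PCV}. Our main observation is that, for regular graphons, the nearby rows are always numerous enough for this learning to cost only a constant factor.

For estimating permuted Toeplitz or latent-position Robinson matrices in the worst case, the minimax mean squared error is about $1/n$. The known polynomial-time rate is about $n^{-1/2}$, and there is low-degree evidence that it cannot be improved \cite{BCV,EGV}. The hard instances, like the planted dense cycles of \cite{MWZ}, have all their structure in a shrinking band around the diagonal. Theorem \ref{thm:est} shows that singularities along bi-Lipschitz curves away from the diagonal cause no such gap.

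\subsection{Guide to Paper}
Section \ref{sec:not} contains the notation and assumptions. Section \ref{sec:ord} presents the algorithm and proves the upper and lower bounds. Section \ref{sec:app} treats estimation and testing. The appendices contain three deterministic lemmas and the coarse first round.

\section{Notation}\label{sec:not}

\subsection{General Notation}

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the constants in Assumptions \ref{A1}--\ref{A3}, and $n$ is large in terms of those constants. We write $a\asymp b$ if $cb\le a\le Cb$. The \emph{mirror image} of a definition or statement is obtained by applying the reflection $x\mapsto1-x$ to all positions.

The \emph{right profile} of $x\in[0,1]$ is the non-increasing function $\phi_x:\mathbb R\to[0,\pi/2]$ that equals $g(x,\cdot)$ on $[x,1]$, equals $g(x,x)$ to the left of $x$, and equals $g(x,1)$ to the right of $1$.

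\begin{defn}[Row Variation]
For $t>0$, let
\[
Q_x(t)=\frac1t\int_{\mathbb R}\big(\phi_x(z)-\phi_x(z+t)\big)^2dz+(\text{mirror image}).
\]
Define $Q_x^K(t)$ in the same way, with the integral restricted to $z\ge x+Kt$ and its mirror image restricted accordingly. Let $\bar Q_x(t)=\sup_{|x'-x|\le t}Q_{x'}(t)$.
\end{defn}

If $\nu_x$ is the Stieltjes measure of $-\phi_x$, then the first term of $Q_x(t)$ equals
\begin{equation}\label{eq:Qmeasure}
\iint\big(1-|u-u'|/t\big)_+\,\nu_x(du)\,\nu_x(du').
\end{equation}
This formula and the triangle inequality in $L^2$ show that
\begin{equation}\label{eq:Q1}
Q_x\text{ is non-decreasing},\qquad Q_x(t)\le\pi^2/2,\qquad Q_x(mt)\le mQ_x(t)\quad(m\in\mathbb N).
\end{equation}
For $a\le b$ we have $\int_{a-t}^b(\phi_x(z)-\phi_x(z+t))\,dz\ge t(\phi_x(a)-\phi_x(b))$. By Cauchy--Schwarz,
\begin{equation}\label{eq:Q2}
\big(\phi_x(a)-\phi_x(b)\big)^2\le\frac{b-a+t}{t^2}\int_{a-t}^b\big(\phi_x(z)-\phi_x(z+t)\big)^2dz.
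\end{equation}
Finally, $O_t(x,z)$ denotes the oscillation (supremum minus infimum) of $g$ on the set of $(x',z')\in[0,1]^2$ with $|x'-x|\le t$ and $|z'-z|\le t$. It is symmetric in $x$ and $z$.

\subsection{Main Assumptions}

\begin{assumption}[Bi-Lipschitz Level Curves]\label{A1}
There is $\kappa\in(0,1]$ such that, for $x\le z$ and $x'\le z'$ in $[0,1]$, we have $w(x',z')\ge w(x,z)$ whenever
\[
x'\ge x\ \text{ and }\ z'-z\le\kappa(x'-x),\qquad\text{or}\qquad z'\le z\ \text{ and }\ x-x'\le\kappa(z-z').
\]
\end{assumption}

In words, moving one endpoint inward by $t$ compensates for moving the other outward by $\kappa t$. The value $\kappa=0$ would give the Robinson property, and $\kappa=1$ gives the graphons $f(|x-y|)$. We use two direct consequences. If $|x'-x|\le t$ and $x+t/\kappa\le z\le1$, then
\begin{equation}\label{eq:C1}
g(x',z)\le\phi_x(z-t/\kappa),\qquad\text{and}\qquad g(x',z)\ge\phi_x(z+t/\kappa)\ \text{ if }z+t/\kappa\le1.
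\end{equation}
If $x'\le x-t$ and $x\le z\le1$, then
\begin{equation}\label{eq:C2}
g(x',z)\le\phi_x(z+\kappa t).
\end{equation}

\begin{assumption}[No Flat Rows]\label{A2}
There is $\eta\in(0,1]$ such that $w(x,z)\ge\min\{w(x,0),w(x,1)\}+\eta$ whenever $|x-z|\le\eta$.
\end{assumption}

\begin{assumption}[The Diagonal Does Not Dominate]\label{A3}
For every $K\ge1$ there is $M_K$ such that $Q_x(t)\le M_KQ_x^K(t)$ for all $x\in[0,1]$ and $t\le1/M_K$.
\end{assumption}

The next three lemmas are proved in Appendix \ref{app:A}. The first makes Assumption \ref{A3} easy to check, and it covers every example in the introduction.

\begin{lemma}\label{lem:suff}
A Robinson graphon satisfying Assumption \ref{A2} satisfies Assumption \ref{A3} in each of the following cases, where $M,\beta>0$ are constants.
\begin{enumerate}
\item $w(x,x)-w(x,z)\le M|x-z|$ for all $x,z$.
\item $M^{-1}|x-z|^\beta\le w(x,x)-w(x,z)\le M|x-z|^\beta$ for all $x,z$.
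\item Every row has a jump of size at least $1/M$ at distance at least $1/M$ from the diagonal.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:L1}
If $w$ is regular, then $\|w(x,\cdot)-w(y,\cdot)\|_1\asymp|x-y|$ for all $x,y$.
\end{lemma}

\begin{lemma}\label{lem:HQ}
Let $w$ be regular and let $t$ be sufficiently small.
\begin{enumerate}
\item For all $x$, we have $\sup_zO_t(x,z)^2\le C\bar Q_x(t)$ and $\int_0^1O_t(x,z)^2dz\le Ct\,\bar Q_x(t)$.
\item If $y-x=3t$ and $x'\in[x+t,y-t]$, then $H(x,y)^2\ge ct\,Q_{x'}(t)$.
\end{enumerate}
\end{lemma}

Part (1) implies
\begin{equation}\label{eq:HleQ}
H(x-t,x+t)^2\le Ct\,\bar Q_x(t)\le Ct.
\end{equation}
Since $\sin^2$ is $1$-Lipschitz, Lemma \ref{lem:L1} implies $H(x,y)\ge c|x-y|$. Hence
\begin{equation}\label{eq:range}
c\log(n)/n\le\delta_n\le C\sqrt{\log(n)/n}.
\end{equation}

\begin{remark}
Theorem \ref{thm:intro} cannot hold for all Robinson graphons. If $w$ is supported on two diagonal blocks, each block can be reversed separately, however small $\delta_n$ is. Assumption \ref{A3} excludes graphons that resemble the hard instances of \cite{BCV,MWZ} at some scales. We do not know whether it can be dropped when running time is ignored.
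\end{remark}

\section{Ordering Algorithm}\label{sec:ord}

Throughout this section, $w$ is regular and $G\sim w$. The algorithm consists of three \emph{runs}. A run has a \emph{target set} $T$ and \emph{reference sets} $R_0,R_1,\dots$, all disjoint and fixed in advance. Round $s$ of the run uses up $R_s$. The vertices of $T\cup R_{s+1}\cup R_{s+2}\cup\cdots$ are then said to \emph{remain}. Round $s$ reads only the edges inside $R_s$ and the edges from $R_s$ to the remaining vertices. Given the positions, these are independent of the edges read in earlier rounds of the run.

Each round adds pairs to a relation $\prec$. The relation is \emph{valid} if $i\prec j$ implies $U_i<U_j$.

\subsection{Main Ordering Algorithm}

Suppose that some reference vertices are known to lie to the right of $i$. If $j$ has significantly more neighbors among them than $i$ does, then $U_i<U_j$ by the Robinson property. This stays true if the neighbors are counted with nonnegative weights. We may therefore try polynomially many weight vectors without making a false comparison, and it is enough that one of them is powerful. Good weights are large where the row of $i$ falls steeply relative to its noise. We find those places by averaging the rows of the reference vertices near $i$.

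At the start of a round, give each vertex the interval $I_i=[\ell_i,r_i]$, where
\[
\ell_i=\frac{|\{j\in T:j\prec i\}|}{|T|+1},\qquad r_i=1-\frac{|\{j\in T:i\prec j\}|}{|T|+1}.
\]
These intervals stay fixed during the round. Let $R$ be the current reference set and $N=|R|$. For a \emph{scale} $\delta\in\{\frac12,\frac14,\dots\}$ and an integer $0\le b<1/\delta$, define the \emph{block}
\[
B_b=\{k\in R: I_k\cap[b\delta,(b+1)\delta]\ne\emptyset\}.
\]
For other $b$, let $B_b=\emptyset$. A block is \emph{clean} if each of its members has $|I_k|\le\delta$. An average over an empty set is taken to be $0$.

\begin{algo}[Single Round]\label{alg:one}
Carry out Steps 1--4 for every scale $\delta\ge1/n$, every integer $2\le L\le\log n$, every $\lambda\in n^{-1}\mathbb Z\cap[0,\pi/2]$, and every remaining vertex $i$ with $|I_i|\le\delta$. Then do the same with left and right exchanged.
\begin{enumerate}
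\item Set $b_0=\lceil r_i/\delta\rceil-1$ and $\tau=16\sqrt{\log n}/(N\delta)$. If $(b+L)\delta\le1$, let $\hat g_b=\arcsin\sqrt{\hat p_b}$, where $\hat p_b$ is the edge density between $B_{b_0}$ and $B_b$. Otherwise let $\hat g_b=\lambda$.
\item Call $b$ \emph{eligible} if $b_0+6L\le b<1/\delta$ and $B_{b-4L},\dots,B_{b+4L}$ are clean. For eligible $b$, set
\[
\xi_b=\hat g_{b-L}-\tau,\qquad\zeta_b=\hat g_{b+L+1}+\tau,\qquad o_b=|\hat g_{b-4L}-\hat g_{b+4L}|+2\tau,
\]
and call $b$ \emph{active} if $\xi_b>\zeta_b$.
\item For active $b$, set
\[
d_b=\sin^2\xi_b-\sin^2\zeta_b,\qquad v_b=\big(\sin(\xi_b+\zeta_b)+o_b\big)^2,\qquad P_b=B_{b-2L-1}\cup\dots\cup B_{b+2L}.
\]
Give $k\in R$ the weight $a_k=\sum_{b\text{ active}}(d_b/v_b)\mathbf 1\{k\in P_b\}$.
\item For each remaining $j\ne i$, put $Y_k=a_k(A_{jk}-A_{ik})$. Declare $i\prec j$ if
\[
\sum_{k\in R}Y_k>4\Big(\log(n)\sum_{k\in R}Y_k^2\Big)^{1/2}.
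\]
\end{enumerate}
\end{algo}

Here $d_b$ underestimates the fall of the row across $P_b$, and $v_b$ overestimates the variance of an edge there. The parameter $L$ is a guess at the slopes of the level curves, and $\lambda$ is a guess at the last value of the profile.

\begin{algo}[All Rounds]\label{alg:all}
Split $[n]$ by label into three parts of nearly equal size. For each part, perform a run (Steps 1--3) whose reference sets are taken from that part and whose target set is the union of the other two.
\begin{enumerate}
\item Apply the coarse round of Appendix \ref{app:B}, with $|R_0|=\lfloor n/12\rfloor$.
\item \emph{First phase.} Apply Algorithm \ref{alg:one} with reference sets of sizes $1,2,4,\dots,2^J$, where $n/48<2^J\le n/24$.
\item \emph{Second phase.} Apply Algorithm \ref{alg:one} with $\lceil\log n\rceil$ further reference sets, each of size $\lfloor n/(12\lceil\log n\rceil)\rfloor$.
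\item Restrict the three relations to their target sets. Reverse some of them, if necessary, so that their union is acyclic. Return a linear extension $\hat\sigma$ of the union, or any permutation if this is impossible.
\end{enumerate}
\end{algo}

The running time is polynomial. The second phase is needed only in Section \ref{sec:app}. We have not tried to make the constants practical.

\subsection{One-Step Analysis}\label{sec:onestep}

Call a set $S\subset[n]$ \emph{evenly spread} if every interval $I\subset[0,1]$ with $|S||I|\ge C_0\log n$ contains between $\frac23|S||I|$ and $\frac32|S||I|$ of its positions. For a suitable absolute constant $C_0$, Chernoff's bound and a union bound over a grid show that a fixed set is evenly spread with probability at least $1-n^{-4}$. We work on the event that $[n]$ and all target and reference sets are evenly spread.

Fix a run. Let $F$ be the piecewise linear increasing bijection of $\mathbb R$ that is the identity outside $(0,1)$ and maps the $m$-th smallest target position to $m/(|T|+1)$. Put $X_i=F(U_i)$. If $\prec$ is valid, then $X_i\in I_i$. Since $T$ is evenly spread, for $x,y\in[0,1]$ we have
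\begin{equation}\label{eq:F}
\tfrac12|x-y|\le|F(x)-F(y)|\le2|x-y|
\end{equation}
as soon as one of the two distances exceeds $C\log(n)/n$.

At scale $\delta$, put $z_b=F^{-1}(b\delta)$, and call $[z_b,z_{b+1}]$ the \emph{cell} of $B_b$. If $\prec$ is valid, then $B_b$ contains all reference vertices in its cell. If $B_b$ is also clean, then its members lie in $[z_{b-1},z_{b+2}]$.

Now fix a round. Condition on the positions and on the earlier rounds, and assume that $\prec$ is valid so far. Set
\[
L=\lceil16/\kappa\rceil,\qquad K=40L.
\]
Fix $\varrho\in(0,1/2]$ and a large constant $C_1$. In this subsection, $c$ and $C$ may depend on $\varrho$ but not on $C_1$.

\begin{defn}\label{def:sep}
A pair of remaining vertices $i,j$ is \emph{separable at scale $\delta$} if there are a point $x$ and a set $Z\subset[x+K\delta,1]$ with the following properties, or if the mirror image of this holds.
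\begin{enumerate}
\item[(S1)] $|I_i|\le\delta$ and $U_i+\varrho\delta\le x\le U_j\le U_i+\delta$.
\item[(S2)] Every block whose cell is at distance at most $K\delta$ from $Z\cup\{x\}$ is clean.
\item[(S3)] $N\delta D^2\ge C_1Q_x(\delta)\log n$, where
$D=\delta^{-1}\int_Z\big(\phi_x(z-K\delta/2)-\phi_x(z+K\delta/2)\big)^2dz$.
\end{enumerate}
\end{defn}

We will show that the round orders every separable pair. Fix such a pair, and abbreviate $\phi=\phi_x$ and $\phi_b=\phi(z_b)$. Consider the test for $(i,j)$ with parameters $\delta$, $L$, and a value $\lambda$ within $1/n$ of $\phi(1)$. Assumption \ref{A2} gives $Q_x(\delta)>0$, and \eqref{eq:Q1} gives $D\le K^2Q_x(\delta)\le C$. So (S3) implies
\begin{equation}\label{eq:big}
N\delta D\ge cC_1\log n\qquad\text{and}\qquad N\delta\ge cC_1\log n.
\end{equation}
For large $C_1$, it follows that all cells have length between $\delta/2$ and $2\delta$, and that even spreading of $R$ applies to intervals of length at least $\kappa\varrho\delta$.

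Let $\mu$ be the mean of $\sum_kY_k$ given the edges inside $R$, and let $\Sigma=\sum_{b\text{ active}}d_b^2/v_b$. The argument has two main parts.
\begin{itemize}
\item \textbf{Signal.} We have $\mu\ge cN\delta\Sigma\ge cC_1\log n$ (Lemma \ref{lem:signal}). The weights miss only those drops of $\phi$ that are $O(\tau)$. Since $\phi$ is monotone and bounded, their squares add up to $O(\tau)$, which is negligible next to $D$ by \eqref{eq:big}.
\item \textbf{Noise.} The variance of the statistic is $O(\mu)$ (Lemma \ref{lem:noise}).
\end{itemize}

\subsubsection{Deferred Estimates}

The first lemma concerns all the tests in the round.

\begin{lemma}\label{lem:valid}
With probability at least $1-n^{-4}$, the relation is still valid at the end of the round.
\end{lemma}

\begin{proof}
Consider any one test, with any parameters. For active $b$ we have $0<\zeta_b<\xi_b<\pi/2$, so the weights are nonnegative. If $a_k>0$, then $k$ belongs to a clean block of index at least $b_0+7$. Hence $\ell_k>r_i$, and so $U_k>U_i$.

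Suppose that $U_j<U_i$. Then $w(U_j,U_k)\le w(U_i,U_k)$ whenever $a_k>0$. Condition on the edges inside $R$ and on all the $|Y_k|$. The signs of the nonzero $Y_k$ are then independent, with nonpositive means. By Hoeffding's inequality, the test declares $i\prec j$ with probability at most $n^{-8}$. There are fewer than $n^4$ tests.
\end{proof}

\begin{lemma}\label{lem:profile}
With probability at least $1-n^{-10}$, every eligible $b$ satisfies
\begin{gather}
\phi_b-2\tau\le\xi_b\le\phi_{b-2L},\qquad\phi_{b+2L+1}\le\zeta_b\le\phi_{b+1}+2\tau,\label{eq:xi}\\
\phi_{b-3L}-\phi_{b+3L}\le o_b\le\phi_{b-5L}-\phi_{b+5L}+4\tau.\label{eq:o}
\end{gather}
\end{lemma}

\begin{proof}
It suffices to show that every clean $B_b$ with $b\ge b_0+2L$ satisfies
\begin{equation}\label{eq:sandwich}
\phi_{b+L}-\tau\le\hat g_b\le\phi_{b-L}+\tau.
\end{equation}
If $(b+L)\delta>1$, this holds because $\phi_{b+L}=\phi(1)$ and $|\lambda-\phi(1)|\le\tau$.

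Otherwise, take $l\in B_{b_0}$ and $k\in B_b$. The block $B_{b_0}$ is clean by (S2). Both $U_l$ and $U_i$ lie in $[z_{b_0-1},z_{b_0+2}]$, so $|U_l-x|\le7\delta$. Since $(L-2)/2\ge7/\kappa$, we have
\[
x\le z_{b-L}\le U_k-7\delta/\kappa\qquad\text{and}\qquad U_k+7\delta/\kappa\le z_{b+L}\le1.
\]
By \eqref{eq:C1}, $\phi_{b+L}\le g(U_l,U_k)\le\phi_{b-L}$. The same bounds therefore hold for $\arcsin\sqrt{\E\hat p_b}$.

The density $\hat p_b$ is an average of at least $(N\delta/4)^2$ independent indicators. The Kullback--Leibler divergence between Bernoulli laws with parameters $\sin^2s$ and $\sin^2s'$ is at least $-2\log\cos(s-s')\ge(s-s')^2$. By the Chernoff--Hoeffding bound, $|\hat g_b-\arcsin\sqrt{\E\hat p_b}|>\tau$ has probability at most $2n^{-16}$. A union bound over $b$ completes the proof.
\end{proof}

In the next two lemmas, we condition on the edges inside $R$ and assume \eqref{eq:xi} and \eqref{eq:o}. Write $p=\sin^2\phi$ and $u=\kappa\varrho\delta$. If $a_k>0$, then $U_k\ge z_{b_0+4L-2}\ge U_j$. The Robinson property and \eqref{eq:C2} then give
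\begin{equation}\label{eq:order}
w(U_i,U_k)\le p(U_k+u)\le p(U_k)\le w(U_j,U_k).
\end{equation}

\begin{lemma}\label{lem:signal}
If $C_1$ is large, then $\mu\ge cN\delta\Sigma$ and $N\delta\Sigma\ge cC_1\log n$.
\end{lemma}

\begin{proof}
Fix an active $b$ and a level $y\in(\sin^2\zeta_b,\sin^2\xi_b)$. By \eqref{eq:xi}, the point $z^*=\sup\{z:p(z)>y\}$ lies in $[z_{b-2L},\min(z_{b+2L+1},1)]$. The interval $(z^*-u,z^*)$ contains at least $Nu/2$ reference vertices. All of them belong to $P_b$ and satisfy $p(U_k+u)\le y<p(U_k)$. Integrating over $y$ gives
\[
\sum_{k\in P_b}\big(p(U_k)-p(U_k+u)\big)\ge\tfrac12Nu\,d_b.
\]
Multiply by $d_b/v_b$, sum over active $b$, and use \eqref{eq:order}. This proves the first claim.

For the second claim, note that an active $b$ satisfies
\[
d_b=\sin(\xi_b+\zeta_b)\sin(\xi_b-\zeta_b),\qquad\sin(\xi_b+\zeta_b)\ge\sin(\xi_b-\zeta_b),\qquad\xi_b-\zeta_b\le o_b.
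\]
It follows that
\begin{equation}\label{eq:term}
\frac{d_b^2}{v_b}\ge\frac{\sin^4(\xi_b-\zeta_b)}{(\sin(\xi_b-\zeta_b)+o_b)^2}\ge c\,\frac{(\xi_b-\zeta_b)^4}{o_b^2}.
\end{equation}

Put $s_b=\phi_b-\phi_{b+1}$. By \eqref{eq:Q2}, $\sum_{b\in\mathbb Z}s_b^2\le CQ_x(\delta)$. Let $\mathcal B$ index the cells at distance at most $K\delta/2$ from $Z$. Each interval $[z-K\delta/2,z+K\delta/2]$ meets $O(1)$ cells, so Cauchy--Schwarz gives $D\le C\sum_{\mathcal B}s_b^2$. Let $\mathcal B'=\{b\in\mathcal B:s_b\ge8\tau\}$. Since $\sum_bs_b\le\pi/2$, the other indices contribute at most $4\pi\tau$ to $\sum_{\mathcal B}s_b^2$. By \eqref{eq:big}, $D\ge cC_1\tau$. So for large $C_1$ we have $\sum_{\mathcal B'}s_b^2\ge cD$.

Let $b\in\mathcal B'$. Then $b<1/\delta$, because $s_b>0$. Also $z_{b+1}\ge x+20L\delta$, which forces $b\ge b_0+6L$. The cells with indices $b-4L,\dots,b+4L$ are at distance at most $K\delta$ from $Z$, so $b$ is eligible by (S2). By \eqref{eq:xi} and \eqref{eq:o}, it is active, with
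\[
\xi_b-\zeta_b\ge s_b/2\qquad\text{and}\qquad o_b\le2(\phi_{b-5L}-\phi_{b+5L}).
\]
In particular, $\sum_{\mathcal B'}o_b^2\le CQ_x(\delta)$. By \eqref{eq:term} and Cauchy--Schwarz,
\[
\Sigma\ge c\sum_{\mathcal B'}\frac{s_b^4}{o_b^2}\ge c\,\frac{\big(\sum_{\mathcal B'}s_b^2\big)^2}{\sum_{\mathcal B'}o_b^2}\ge\frac{cD^2}{Q_x(\delta)}.
\]
The claim now follows from (S3).
\end{proof}

\begin{lemma}\label{lem:noise}
We have $a_k\le6L$ for all $k$, and $\sum_k\E Y_k^2\le C\mu$.
\end{lemma}

\begin{proof}
A member of a clean block lies in at most three consecutive blocks, and hence in at most $6L$ of the sets $P_b$. Also $d_b\le\sin(\xi_b+\zeta_b)o_b\le v_b$. This gives $a_k\le6L$.

If $k\in P_b$, then $U_k\in[z_{b-3L},z_{b+3L}]$. So $|P_b|\le CN\delta$. Moreover, $\phi(U_k)$, $\xi_b$ and $\zeta_b$ all lie in $[\phi_{b+3L},\phi_{b-3L}]$, an interval of length at most $o_b$. Therefore
\[
p(U_k)(1-p(U_k))=\tfrac14\sin^2(2\phi(U_k))\le v_b.
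\]
Put $\Delta_k=w(U_j,U_k)-w(U_i,U_k)$. When $a_k>0$, \eqref{eq:order} gives
\[
\E(A_{jk}-A_{ik})^2=\Delta_k+2w(U_i,U_k)\big(1-w(U_j,U_k)\big)\le\Delta_k+2p(U_k)(1-p(U_k)).
\]
Since $a_k^2\le6La_k$ and $a_k^2\le6L\sum_{b:k\in P_b}(d_b/v_b)^2$, we obtain
\[
\sum_k\E Y_k^2\le6L\mu+12L\sum_{b\text{ active}}|P_b|\frac{d_b^2}{v_b}\le6L\mu+CN\delta\Sigma\le C\mu.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:onestep}
For each $\varrho$ there is $C_1$ such that, with probability at least $1-n^{-3}$, the round keeps $\prec$ valid and relates every pair that is separable at some scale.
\end{theorem}

\begin{proof}
Fix a separable pair and work on the event of Lemma \ref{lem:profile}. By Lemma \ref{lem:noise} and Bernstein's inequality, $\sum_kY_k\ge\mu/2$ and $\sum_kY_k^2\le C\mu$, except with probability $2e^{-c\mu}$. By Lemma \ref{lem:signal}, $\mu\ge cC_1\log n$. For large $C_1$, the test therefore declares $i\prec j$ except with probability $n^{-10}$. Take a union bound over pairs and apply Lemma \ref{lem:valid}.
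\end{proof}

\subsection{Multistep Analysis}

Say that a vertex $i$ is \emph{settled at scale $\delta$} if it is related to every $j\in T$ with $|X_i-X_j|\ge\delta/4$. If $\prec$ is valid and $\delta\ge4/(|T|+1)$, this implies $|I_i|\le\delta/2+2/(|T|+1)\le\delta$.

By Lemma \ref{lem:coarse} and \eqref{eq:F}, with probability $1-O(n^{-3})$ the coarse round produces a valid relation under which all remaining vertices are settled at a scale $\delta^\circ\asymp1/\log n$. This may require replacing $w$ and the positions by their mirror images, which does not affect the assumptions.

\begin{lemma}\label{lem:phase1}
There is a deterministic scale $\delta^*\asymp\delta_n$ such that, with probability $1-O(n^{-2})$, the relation is valid after the first phase and all remaining vertices are settled at scale $\delta^*$.
\end{lemma}

\begin{proof}
Let $m$ be a power of two with $C_*n\delta_n\le m<2C_*n\delta_n$, where $C_*$ is a large constant. We show by induction that all remaining vertices are settled at scale $\min(\delta^\circ,m/N)$ just before the round with $|R|=N$, and at scale $\min(\delta^\circ,m/(2N))$ just after it. By \eqref{eq:range}, the lemma follows with $\delta^*=m/2^{J+1}$.

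There is nothing to prove unless $\delta:=m/N\le\delta^\circ$. In that case all blocks at scale $\delta$ are clean. Since $\delta\ge C_*\delta_n$, we may use \eqref{eq:F} at distances of order $\delta$. By Theorem \ref{thm:onestep} with $\varrho=1/48$, it suffices to show that every remaining pair with $\delta/8\le X_j-X_i\le\delta/4$ is separable.

For such a pair, $\delta/16\le U_j-U_i\le\delta/2$. So the middle third of $[U_i,U_j]$ contains an interval of length $2\delta_n$. Its endpoints have $nH^2>\log n$, by the definition of $\delta_n$. By \eqref{eq:HleQ} and \eqref{eq:Q1}, it contains a point $x$ with
\[
Q_x(\delta)\ge Q_x(\delta_n)\ge\frac{c\log n}{n\delta_n}.
\]
By Assumption \ref{A3}, one of the two terms of $Q_x^K(\delta)$ is at least $cQ_x(\delta)$. By symmetry, suppose that it is the right-hand term, and take $Z=[x+K\delta,1]$. Then $D\ge cQ_x(\delta)$, so
\[
N\delta D^2\ge cm\,Q_x(\delta)^2\ge cC_*Q_x(\delta)\log n.
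\]
This is (S3) when $C_*$ is large. Conditions (S1) and (S2) are immediate.
\end{proof}

\begin{theorem}\label{thm:upper}
If $w$ is regular, then with probability $1-O(n^{-2})$ the output of Algorithm \ref{alg:all} satisfies $\Err(\hat\sigma)\le Cn\delta_n(w)$.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:valid} and \ref{lem:phase1} and by \eqref{eq:F}, each run ends with a relation that is valid for the true order or for its reverse, and that relates all pairs of targets at distance at least $\delta^*$. Any two target sets share such a pair. So the union in Step 4 is acyclic exactly when the three orientations agree.

Every pair of vertices lies in some target set. Hence, up to one global reversal, $\hat\sigma$ correctly orders every pair at distance at least $\delta^*$. The error in the rank of $i$ is then at most $|\{j:|U_j-U_i|<\delta^*\}|\le3n\delta^*$.
\end{proof}

\subsection{Lower Bound}

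\begin{theorem}\label{thm:lower}
Let $w$ be regular and $\gamma\in(0,1)$. For any estimator $\sigma$, which may be randomized and may depend on $w$,
\[
\PP\big[\Err(\sigma)\ge c\gamma\,n\delta_n(w)\big]\to1
\]
as $n\to\infty$ through values for which $n\delta_n(w)\ge n^\gamma$.
\end{theorem}

\begin{proof}
Choose $x<y$ with $nH(x,y)^2\le\log n$ and $3t:=y-x\in[\delta_n/2,\delta_n]$. Let $x_0$ be their midpoint, and let $s=\epsilon t$ for a constant $\epsilon\le1/2$ to be chosen. By Lemma \ref{lem:HQ}(2) and \eqref{eq:Q1}, $\bar Q_{x_0}(s)\le C\log(n)/(nt)$. By Lemma \ref{lem:HQ}(1), the function $\psi=O_s(x_0,\cdot)$ satisfies
\[
\sup\psi^2\le Cn^{-\gamma}\log n,\qquad n\int_0^1\psi^2\le C\epsilon\log n.
\]
By Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:env}
\sum_k\psi(U_k)^2\le C\epsilon\log n.
\end{equation}

Cut $[x_0-s,x_0+s]$ into thirds, and match the two outer thirds by translation. Let $S$ consist of the first $m=\lceil n^{\gamma/5}\rceil$ labels whose positions lie in an outer third. These exist with probability $1-o(1)$. Reveal $S$, all positions outside $S$, and the matched pair of points containing $U_i$ for each $i\in S$. What stays hidden is one bit for each $i\in S$, telling which third contains $U_i$. The bits are independent and uniform.

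Let $r_0=|\{k\notin S:U_k<x_0\}|$. With probability $1-o(1)$, each half of the middle third contains at least $ns/4$ vertices. Since $m=o(ns)$, the rank of $i\in S$ is then at most $r_0-ns/5$ or at least $r_0+ns/5$, according to its bit. So if $\Err(\sigma)<ns/5$, then comparing either $\sigma$ or its reverse with $r_0$ recovers all the bits. It suffices to show that no rule recovers all the bits with probability bounded away from zero.

Replace the edges inside $S$ by independent $\mathrm{Bernoulli}(w(x_0,x_0))$ variables. This changes the law by at most $m^2\psi(x_0)=o(1)$ in total variation. The bits now pose $m$ independent binary testing problems. The Hellinger affinity of Bernoulli laws with parameters $\sin^2a$ and $\sin^2a'$ is $\cos(a-a')$. So by \eqref{eq:env}, each problem has affinity at least
\[
\prod_{k\notin S}\cos\psi(U_k)\ge\exp\Big(-\sum_{k\notin S}\psi(U_k)^2\Big)\ge n^{-C\epsilon}.
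\]
By Le Cam's inequality \cite[Lemma 2.3]{Tsy}, the Bayes error of a binary test with uniform prior is at least a quarter of the squared affinity. All bits are therefore recovered with probability at most $(1-n^{-2C\epsilon}/4)^m+o(1)$. This tends to zero when $\epsilon$ is a small multiple of $\gamma$.
\end{proof}

\section{Applications}\label{sec:app}

Write $\theta_{ij}=w(U_i,U_j)$. For a permutation $\sigma$, let $\mathcal R(\sigma)$ be the convex set of symmetric matrices with entries in $[0,1]$ that are Robinson when their rows and columns are arranged by $\sigma$. We write $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms.

\subsection{Application to Graphon Estimation}

\subsubsection{Overview and Main Construction}
A Robinson matrix has bounded variation, so once it is sorted it can be denoised by thresholding its Haar coefficients; see \cite{CDPX} for the underlying approximation theory. The difficulty is the error made in sorting. Theorem \ref{thm:upper} does not control it well enough, because a displacement of $\delta_n$ can be costly where $w$ is more singular than at its least informative location. We show that the second phase repairs this.

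\begin{algo}[Graphon Estimator]\label{alg:est}
\leavevmode
\begin{enumerate}
\item Compute $\hat\sigma$ by Algorithm \ref{alg:all}. Arrange $A$ by $\hat\sigma$, and pad it with zeros so that its side is the next power of two.
\item Expand this matrix in the orthonormal two-dimensional Haar basis, whose elements are supported on dyadic squares. Delete the coefficients of absolute value at most $2\log n$.
\item Invert the transform, remove the padding, and restore the labels. Return the Frobenius projection $\hat\theta$ of the result onto $\mathcal R(\hat\sigma)$.
\end{enumerate}
\end{algo}

The last step is a convex quadratic program, so the running time is polynomial.

\subsubsection{Analysis of Algorithm \ref{alg:est}}

\begin{lemma}\label{lem:phase2}
If $w$ is regular, then there is a random matrix $\theta^*\in\mathcal R(\hat\sigma)$ such that $\E\|\theta^*-\theta\|_F^2\le Cn\log(n)^2$.
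\end{lemma}

\begin{proof}
A row can be refined only with the help of columns that are already well placed. We describe deterministically where this is possible, and then bound the loss at the places where it stops.

\emph{Step 1: the refined regions.} Let $\epsilon\le1/K$ be a power of two, to be chosen in Step 3. Until then, $c$ and $C$ do not depend on $\epsilon$. Let $N\asymp n/\log n$ be the size of the reference sets in the second phase. Let $C_1$ correspond to $\varrho=\epsilon/16$ in Theorem \ref{thm:onestep}. Put
\[
\Lambda=\frac{4C_1\log n}{N},\qquad t_k=\epsilon^k\delta^*,\qquad\Psi_k=O_{100t_k},\qquad e_k(x)=t_k\bar Q_x(100t_k).
\]
Then $0<e_{k+1}\le\epsilon e_k$, and
\begin{equation}\label{eq:e}
c\int_0^1\Psi_k(x,z)^2dz\le e_k(x)\le C\int_{|z-x|\ge2Kt_k}\Psi_k(x,z)^2dz.
\end{equation}
The first inequality is Lemma \ref{lem:HQ}(1). The second follows from Assumption \ref{A3}, because each increment appearing in $Q^K_{x'}(100t_k)$, for $|x'-x|\le100t_k$, is bounded by $\Psi_k(x,z)$.

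Let $\mathcal C_0=[0,1]$, and define recursively
\begin{gather*}
Z_k(x)=\{z\in\mathcal C_k:\operatorname{dist}(z,\{0,x,1\})\ge2Kt_k\},\qquad h_k(x)=\int_{Z_k(x)}\Psi_k(x,z)^2dz,\\
\mathcal C_{k+1}=\{x\in\mathcal C_k:h_k(x)^2\ge\Lambda e_k(x)\}.
\end{gather*}
Since $h_k\le Ce_k\le Ct_k$, the set $\mathcal C_{k+1}$ is empty unless $t_k\ge c\Lambda$. So each $x$ has a last index $k(x)\le\log n$ with $x\in\mathcal C_{k(x)}$, and \eqref{eq:F} applies at all the scales that occur below.

\emph{Step 2: the algorithm refines these regions.} We claim that the following holds for all $k$, with probability $1-O(n^{-2})$. After $k$ rounds of the second phase, every remaining vertex within $64t_{k-1}$ of $\mathcal C_k$ is settled at scale $t_k$. For $k=0$ this is Lemma \ref{lem:phase1}. Assume that it holds up to $k$.

Consider a reference vertex $l$ of the next round at distance $y>64t_{k-1}$ from $\mathcal C_k$. Let $k'\ge0$ be the least index with $64t_{k'}<y$. Since $\mathcal C_k\subset\mathcal C_{k'}$, the vertex is settled at scale $t_{k'}$. So $F^{-1}(I_l)$ lies within $y/32$ of $U_l$, and is at distance at least $62t_{k-1}\ge62Kt_k$ from $\mathcal C_k$. All other reference vertices are settled at scale $t_k$. Hence, at scale $t_k$, every block whose cell is within $2Kt_k$ of $\mathcal C_k$ is clean.

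Now let $i$ be a remaining vertex within $64t_k$ of some $x\in\mathcal C_{k+1}$. Let $j$ be a target with $\epsilon t_k/4\le|X_i-X_j|\le t_k/4$. Both vertices are settled at scale $t_k$. Let $x'$ be the midpoint of $U_i$ and $U_j$, so that $|x'-x|\le65t_k$. By symmetry, suppose that $Z=Z_k(x)\cap[x,1]$ carries at least half of $h_k(x)$. Then $Z\subset[x'+Kt_k,1]$, and (S1) and (S2) hold with the point $x'$. Since $K/2\ge265/\kappa$, inequality \eqref{eq:C1} gives
\[
\Psi_k(x,z)\le\phi_{x'}(z-Kt_k/2)-\phi_{x'}(z+Kt_k/2)\qquad(z\in Z).
\]
Thus $D\ge h_k(x)/(2t_k)$, and
\[
Nt_kD^2\ge\frac{N\Lambda e_k(x)}{4t_k}\ge C_1Q_{x'}(t_k)\log n.
\]
The pair is separable, and Theorem \ref{thm:onestep} completes the induction.

\emph{Step 3: the total loss.} Let $\mathcal E=\int_0^1e_{k(x)}(x)\,dx$. By \eqref{eq:e}, $\mathcal E$ is at most $C$ times the integral of $\Psi_{k(x)}(x,z)^2$ over the pairs $(x,z)$ of the following three kinds.
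\begin{enumerate}
\item $z\in Z_{k(x)}(x)$. Since $x\notin\mathcal C_{k(x)+1}$, these pairs contribute at most
\[
\int_0^1\sqrt{\Lambda e_{k(x)}(x)}\,dx\le\sqrt{\Lambda\mathcal E}.
\]
\item $k(z)<k(x)$. Here $\Psi_{k(x)}(x,z)\le\Psi_{k(z)+1}(z,x)$. Integrating first in $x$, these pairs contribute at most $C\int_0^1e_{k(z)+1}(z)\,dz\le C\epsilon\mathcal E$.
\item $z$ is within $2Kt_0$ of $0$ or $1$. Integrating first in $x$, these pairs contribute at most $Ct_0\sup e_0\le Ct_0^2$. By \eqref{eq:range}, this is at most $C\log(n)/n$.
\end{enumerate}
So $\mathcal E\le C(\sqrt{\Lambda\mathcal E}+\epsilon\mathcal E+\log(n)/n)$. Fix $\epsilon$ with $C\epsilon\le1/2$. Then $\mathcal E\le C\log(n)^2/n$.

\emph{Step 4: the matrix.} Work on the event of Step 2 for all three runs, and orient $\hat\sigma$ like $\st$. Let $\pi=\st^{-1}\circ\hat\sigma$ and $\theta^*_{ij}=w(U_{\pi(i)},U_{\pi(j)})$. Then $\theta^*\in\mathcal R(\hat\sigma)$. Each $i$ is correctly ordered with respect to all vertices at distance at least $t_{k(U_i)}$, so $|U_{\pi(i)}-U_i|\le t_{k(U_i)}$. Permuting first the rows and then the columns gives
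\[
\|\theta^*-\theta\|_F^2\le4\sum_{i,j}\big(w(U_{\pi(i)},U_j)-w(U_i,U_j)\big)^2\le4\sum_{i,j}\Psi_{k(U_i)}(U_i,U_j)^2.
\]
By \eqref{eq:e}, the last sum has mean at most $Cn^2\mathcal E+Cn$. Off the event, take $\theta^*=0$, which adds $O(1)$ to the mean.
\end{proof}

\begin{theorem}\label{thm:est}
If $w$ is regular, then the output of Algorithm \ref{alg:est} satisfies
\[
\E\,n^{-2}\|\hat\theta-\theta\|_F^2\le C\log(n)^2/n.
\]
\end{theorem}

\begin{proof}
Let $(a_\iota)$ and $(b_\iota)$ be the Haar coefficients of $\theta^*$ and $A-\theta^*$, arranged and padded as in the algorithm. Let $\hat a_\iota$ be the thresholded value of $a_\iota+b_\iota$. If $|b_\iota|\le\log n$, then $|\hat a_\iota-a_\iota|\le3\min(|a_\iota|,\log n)$. Otherwise $|\hat a_\iota-a_\iota|\le3|b_\iota|$. Projection onto $\mathcal R(\hat\sigma)$ does not increase the distance to $\theta^*$. So, with $S=\{\iota:|b_\iota|>\log n\}$,
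\begin{equation}\label{eq:haar}
\|\hat\theta-\theta^*\|_F^2\le9\log(n)\sum_\iota|a_\iota|+9\sum_{\iota\in S}b_\iota^2.
\end{equation}

A non-constant Haar function on a square of side $s$ takes the values $\pm1/s$, and it pairs entries of opposite sign that are $s/2$ apart in a row or a column. Its coefficient is therefore at most half the sum of the absolute differences of adjacent entries in that square. The rows and columns of $\theta^*$ are unimodal, so these differences add up to at most $4n$ over the whole padded matrix. The constant function has coefficient at most $n$. Summing over the dyadic scales gives $\sum_\iota|a_\iota|\le Cn\log n$.

Given the positions, every linear form of unit norm in the off-diagonal entries of $A-\theta$ is sub-Gaussian with an absolute constant. The diagonal has squared norm at most $n$. Take a union bound over the $n!$ arrangements, the at most $(4n^2)^m$ sets of $m$ Haar functions, and a $\frac12$-net of size $5^m$ in the unit sphere of their span. With probability $1-O(n^{-2})$, for all $m$, the projection of $A-\theta$ onto every such span has squared norm at most $C(m+n)\log n$. On this event,
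\[
|S|\log(n)^2\le\sum_{\iota\in S}b_\iota^2\le C(|S|+n)\log n+2\|\theta-\theta^*\|_F^2.
\]
Hence $\sum_Sb_\iota^2\le Cn\log n+4\|\theta-\theta^*\|_F^2$. The theorem follows from \eqref{eq:haar} and Lemma \ref{lem:phase2}.
\end{proof}

\begin{remark}
A standard argument shows that the rate is optimal up to the logarithm, even when the positions are known. Add to $\frac34-\frac12|x-y|$ any subset of $\Theta(n)$ disjoint symmetric pairs of pyramids of width $n^{-1/2}$ and height $cn^{-1/2}$. The resulting graphons are regular with common constants. Each pair of pyramids covers $\Theta(n)$ entries, so it contributes $O(1)$ to the Kullback--Leibler divergence and $\Theta(1)$ to the squared Frobenius distance. Assouad's lemma \cite[Theorem 2.12]{Tsy} gives a minimax risk of at least $c/n$.
\end{remark}

\subsection{Application to Property Testing}

The statistic of \cite{JLS} comes with a bound under the null hypothesis. Since $\hat\theta$ is a permuted Robinson matrix whatever the input, its residual also has power against general alternatives. For an $n\times n$ matrix $M$, define the cut norm
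\[
\|M\|_\square=n^{-2}\max_{S,S'\subset[n]}\Big|\sum_{i\in S,\,j\in S'}M_{ij}\Big|,
\]
and note that $\|M\|_\square\le\|M\|_{op}/n$.

\begin{theorem}\label{thm:test}
Consider the test that rejects when $\|A-\hat\theta\|_{op}>\sqrt n\log(n)^2$.
\begin{enumerate}
\item If $G\sim w$ for a regular graphon $w$, the test rejects with probability $O(\log(n)^{-2})$.
\item Suppose that the edges are independent with probabilities $\theta_{ij}$, and that $\|\theta-M\|_\square\ge2\log(n)^2/\sqrt n$ for all $M\in\bigcup_\sigma\mathcal R(\sigma)$. Then the test rejects with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases, $\|A-\theta\|_{op}\le C\sqrt n$ with probability at least $1-4e^{-n}$, by the standard bound for symmetric matrices with independent bounded centered entries \cite[Corollary 4.4.8]{Ver}. In case (1), Theorem \ref{thm:est} and Markov's inequality give $\|\hat\theta-\theta\|_F\le\frac12\sqrt n\log(n)^2$ with probability $1-O(\log(n)^{-2})$. In case (2), $\|\hat\theta-\theta\|_{op}\ge2\sqrt n\log(n)^2$, because $\hat\theta\in\mathcal R(\hat\sigma)$. Both claims follow from the triangle inequality.
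\end{proof}

\appendix

\section{Properties of Regular Graphons}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:suff}]
Constants here may depend on $K$, $M$ and $\beta$, and $t$ is small. Let $\omega$ be the supremum of $g(x,x)-g(x,z)$ over $|z-x|\le(K+1)t$. Then $Q_x(t)-Q_x^K(t)\le2(K+1)\omega^2$, so it suffices to prove that $\omega^2\le CQ_x^K(t)$.

(1) The function $\arcsin\sqrt{\cdot}$ is $\frac12$-H\"older, so $\omega^2\le Ct$. By Assumption \ref{A2} and symmetry, we may suppose that $\phi_x(x+(K+1)t)-\phi_x(1)\ge\eta$. Then \eqref{eq:Q2} gives $Q_x^K(t)\ge\eta^2t$.

(2) Put $p=w(x,x)$. A fall of $\Delta$ in $w$, starting from $p$, corresponds to a fall in $g$ of
\[
\chi(\Delta)=\int_0^\Delta\frac{dv}{2\sqrt{(p-v)(1-p+v)}}.
\]
The substitution $v\mapsto4v$ shows that $\chi(4\Delta)\ge2\chi(\Delta)$ when $4\Delta\le p$. Choose $K'$ with $K'^\beta=4M^2(K+1)^\beta$, and suppose by symmetry that $x\le1/2$. Then $\phi_x(x)-\phi_x(x+K't)\ge2\omega$. Hence $\phi_x(x+(K+1)t)-\phi_x(x+K't)\ge\omega$, and \eqref{eq:Q2} gives $\omega^2\le K'Q_x^K(t)$.

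(3) Applying \eqref{eq:Q2} across the jump gives $Q_x^K(t)\ge M^{-2}$, while $\omega\le\pi/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:L1}]
Let $x<y$, and put $\Delta=\|w(x,\cdot)-w(y,\cdot)\|_1$ and $s=(y-x)/\kappa$. For $z\ge x+s$, Assumption \ref{A1} gives
\[
0\le w(y,z)-w(x,z)\le w(x,z-s)-w(x,z),
\]
and the right side integrates to at most $s$. The mirror image handles $z\le y-s$, and the rest of $[0,1]$ has length at most $2s$. So $\Delta\le4s$.

For the lower bound, put $t=\min(y-x,\eta)/2$, $u=\kappa t$ and $x_0=x+t$. It suffices to show that $3\Delta\ge u\eta$.

Suppose first that $w(x_0,0)\le w(x_0,1)$, and let $\psi(z)=w(x_0,\max(z,0))$. For $z\le x$, we have $w(x,z)\ge\psi(z)$ and $w(y,z)\le\psi(z-u)$. By Assumption \ref{A2},
\[
\Delta\ge\int_0^x\big(\psi(z)-\psi(z-u)\big)dz=\int_{x-u}^x\psi-u\psi(0)\ge u\eta.
\]

Suppose instead that $w(x_0,1)<w(x_0,0)$, and let $\Phi(z)=\int_z^{z+u}w(x,\cdot)$. Assumptions \ref{A1} and \ref{A2} give
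\[
\Phi(x)-\Phi(1-u)\ge u\big(w(x,x_0)-w(x_0,1)\big)\ge u\eta.
\]
Since $w(y,\cdot)$ is non-decreasing on $[x,y]$, we have $\Phi(x)\le\Phi(y-u)+2\Delta$. Since $w(y,z)\ge w(x,z-u)$ for $z\ge y$, integrating over $[y,1]$ gives $\Phi(y-u)-\Phi(1-u)\le\Delta$. Together these give $3\Delta\ge u\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:HQ}]
(1) Let $(x',z')$ lie in the square that defines $O_t(x,z)$. If $z\ge x+3t/\kappa$, put $x_1=\max(x-t,0)$. The Robinson property and \eqref{eq:C1} give
\[
\phi_{x_1}(z+t)\le g(x',z')\le\phi_{x_1}(z-3t/\kappa).
\]
On this range of $z$, the pointwise bound follows from \eqref{eq:Q2} and the integral bound from \eqref{eq:Q1}. The range $z\le x-3t/\kappa$ is the mirror image.

If $|z-x|<3t/\kappa$, then
\[
|g(x',z')-g(x,x)|\le|g(x',z')-g(x',x')|+|g(x',x')-g(x',x)|+|g(x,x')-g(x,x)|.
\]
Each term is the fall of a profile of $x$ or $x'$ over a length of at most $Ct$. By \eqref{eq:Q2}, its square is at most $C\bar Q_x(t)$. This range of $z$ has length at most $Ct$, so both bounds follow.

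(2) For $z\ge y$, we have $g(y,z)\ge\phi_{x'}(z)$, and $g(x,z)\le\phi_{x'}(z+\kappa t)$ by \eqref{eq:C2}. Also $y\le x'+2t$. Together with the mirror image, this gives $H(x,y)^2\ge\kappa t\,Q_{x'}^{2/\kappa}(\kappa t)$. Now apply Assumption \ref{A3} and \eqref{eq:Q1}.
\end{proof}

\section{The Coarse Round}\label{app:B}

Let $W$ be the set of vertices that remain after $R_0$ is removed. For $i,j\in W$, define
\[
\hat d(i,j)=\max_{k\in W\setminus\{i,j\}}\Big|\frac1{|R_0|}\sum_{l\in R_0}(A_{il}-A_{jl})A_{kl}\Big|.
\]
Put $\rho_0=n^{-1/2}$ and $\rho_{s+1}=\rho_s^{1/6}$. Write $i\sim_sj$ if $\hat d(i,j)\le\sqrt{\rho_s}$. The coarse round has three steps.
\begin{enumerate}
\item For each $k\in W$, form the graph on $W$ with adjacency relation $\sim_0$, and delete all vertices $j\sim_1k$. Call the result $\Gamma_k$.
\item Choose $k^*$ to maximize the size of the largest component of $\Gamma_{k^*}$.
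\item If $k\sim_3k^*$, set $\hat U_k=0$. Otherwise, let $\hat U_k$ be the fraction of $W$ that lies in the component of $\Gamma_k$ containing $k^*$. Declare $i\prec j$ if $\hat U_j-\hat U_i>1/\log n$.
\end{enumerate}

\begin{lemma}\label{lem:coarse}
Let $w$ be regular. With probability $1-O(n^{-3})$, and possibly after reflecting the positions, this relation is valid and relates all $i,j\in W$ with $|U_i-U_j|\ge2/\log n$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality and the Dvoretzky--Kiefer--Wolfowitz inequality, the following hold with the stated probability. Each average in the definition of $\hat d$ is within $C\sqrt{\log(n)/n}$ of the inner product $\langle w(U_i,\cdot)-w(U_j,\cdot),w(U_k,\cdot)\rangle$. The empirical distribution function of the positions in $W$ is within $n^{-1/3}$ of the identity. We may also assume, by even spreading of $T$, that every interval of length $\rho_0$ contains at least three of these positions.

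Choose $k$ within $\rho_0$ of $U_i$, then within $\rho_0$ of $U_j$, and subtract the two inner products. By Lemma \ref{lem:L1}, the result is $\|w(U_i,\cdot)-w(U_j,\cdot)\|_2^2+O(\rho_0)$. Using that lemma again,
\[
c|U_i-U_j|^2-n^{-1/3}\le\hat d(i,j)\le C|U_i-U_j|+n^{-1/3}.
\]
For large $n$ and $0\le s\le3$, it follows that
\[
|U_i-U_j|\le\rho_s\quad\Longrightarrow\quad i\sim_sj\quad\Longrightarrow\quad|U_i-U_j|\le\rho_{s+1}.
\]

Edges of $\Gamma_k$ have length at most $\rho_1$, and all vertices within $\rho_1$ of $U_k$ have been deleted. So no edge crosses $U_k$. No vertex farther than $\rho_2$ from $U_k$ has been deleted. So the vertices below $U_k-\rho_2$ lie in one component, and so do the vertices above $U_k+\rho_2$. The largest component therefore contains a fraction $\max(U_k,1-U_k)+O(\rho_2)$ of $W$. It follows that $U_{k^*}$ is within $O(\rho_2)$ of an endpoint, which after reflection is $0$.

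If $k\sim_3k^*$, then $U_k\le2\rho_4$. Otherwise $|U_k-U_{k^*}|>\rho_3$. Since $\rho_2=o(\rho_3)$, this forces $U_{k^*}<U_k-\rho_2$, and so $\hat U_k=U_k+O(\rho_2)$. In both cases $|\hat U_k-U_k|\le2\rho_4=o(1/\log n)$, which proves the lemma.
\end{proof}

\end{document}
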